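# Lower McCoy Rank Approximation Is Hard for Unstructured Real Pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Frobenius distance from a real $n\times n$ matrix polynomial to the real matrix polynomials of no larger degree and McCoy rank at most $n-r$. This distance is known to be NP-hard to compute when the perturbation must have a prescribed affine structure. We show that it is hard with no structure at all, already for regular pencils. When $r$ is part of the input, the exact decision problem is complete for the existential theory of the reals, and the distance is NP-hard to approximate within some constant factor. Under the Exponential Time Hypothesis, for every sufficiently large fixed $r$, exact decision on inputs of length $L$ requires time $L^{\Omega(r^2)}$. This matches an upper bound of $L^{O(r^2)}$. With complex perturbations, by contrast, the approximate decision problem is solvable in polynomial time for all $r$.

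## 1. Introduction

Unimodular row and column operations reduce a matrix polynomial $\mathcal A\in\mathbb R[t]^{n\times n}$ to its Smith form $\operatorname{diag}(s_1,\dots,s_n)$. The number of invariant factors $s_j$ equal to one is the *McCoy rank* of $\mathcal A$. It equals $\min_{\omega\in\mathbb C}\operatorname{rank}\mathcal A(\omega)$, and in positive degree it is generically $n-1$. When the coefficients are inexact, one wants to know how far $\mathcal A$ is from having McCoy rank at most $n-r$, for a given $r\ge2$.

Giesbrecht, Haraldson and Labahn (2018) pose this question for real perturbations in the Frobenius norm. They treat $r=2$ through an approximate GCD of the entries of the adjoint. For general $r$ they give a local method whose iterations have polynomial cost. In their Section 5.3 they observe that the global problem is NP-hard, because in degree zero it contains affinely structured low rank approximation (Poljak and Rohn, 1993; Braatz et al., 1994). That argument puts all of the difficulty in the affine structure. Without the structure, the degree zero problem is solved by one SVD. It therefore leaves open whether their local method could be replaced by an efficient global one when every coefficient may be perturbed.

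Related results make this look plausible. With complex perturbations, distances to prescribed eigenvalues have singular value characterizations (Kressner et al., 2010; Karow and Mengi, 2012). In the spectral norm, so does the smallest *real* perturbation that lowers the rank of a complex matrix by a given amount (Bernhardsson et al., 1998). Numerical methods for the Frobenius norm include those of Guglielmi et al. (2017) and Lalhriatpuia et al. (2026); see Noferini and Poloni (2026) for a survey. The closest hardness results we know of take as input either an affine structure (Zhang et al., 2023) or an objective function on a Grassmannian (Lai et al., 2024). Here the only inputs are $\mathcal A$ and $r$.

We prove three lower bounds for unstructured real perturbations of regular pencils.

1. With $r$ part of the input, exact decision is $\exists\mathbb R$-complete (Theorem 4.2).
2. Under the Exponential Time Hypothesis (ETH), the best exponent for exact decision at a large fixed $r$ is $\Theta(r^2)$ (Theorem 4.4 and Proposition 2.2).
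3. With $r$ part of the input, approximation within some constant factor is NP-hard. This holds even for pencils with simple eigenvalues and polynomially bounded integer entries (Theorem 5.1).

The difficulty comes from the requirement that the perturbation be real. A real perturbation that creates a kernel $V$ at $\omega$ also creates the kernel $\bar V$ at $\bar\omega$. Its cost therefore depends on $V^TV$ as well as on $V^*V$. We use the entries of $V^TV$ to encode $\Theta(r^2)$ arbitrary quadratic equations.

Section 2 fixes notation and gives the upper bounds used for comparison. Section 3 contains the construction behind all three results. Sections 4 and 5 apply it to exact and to approximate computation, and Section 6 lists some remaining questions.

## 2. Preliminaries

In this section we state the problem, rewrite it for pencils in terms of one complex matrix, and record what standard algorithms can do.

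### 2.1. Notation and Terminology

We write $\|\cdot\|$ for the Frobenius norm, taken over all coefficients in the case of a matrix polynomial, and $\|\cdot\|_2$ for the spectral norm. A bar denotes entrywise conjugation, and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. An *isometry* is a matrix with $V^*V=I$, and a *projector* is a Hermitian idempotent. A *pencil* is a matrix polynomial $A_0+tA_1$. It is *regular* if its determinant is not identically zero.

Let $\mathcal A$ have degree $d$. We call $\Delta\in\mathbb R[t]^{n\times n}$ *feasible* if $\deg\Delta\le d$ and $\mathcal A-\Delta$ has McCoy rank at most $n-r$. The infimum of $\|\Delta\|$ over feasible $\Delta$ is $\operatorname{dist}_r(\mathcal A)$.

**Problem 2.1 (Unstructured Lower McCoy Rank).** Given $\mathcal A\in\mathbb Q[t]^{n\times n}$, an integer $1\le r\le n$ and $\theta\in\mathbb Q$, decide whether some feasible $\Delta$ has $\|\Delta\|^2\le\theta$.

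The bit length of the input, with all coefficients listed, is denoted by $L$. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP. ETH asserts that, for some $\varepsilon>0$, 3-SAT in $\nu$ variables cannot be decided in time $O(2^{\varepsilon\nu})$.

### 2.2. Embedding Real Pencils into Complex Matrices

Evaluation at $t=i/2$ is a real linear bijection from real pencils to $\mathbb C^{n\times n}$. Fix $\kappa=3/5$. For $E=\Delta(i/2)$ put
$$
\|E\|_\kappa^2=\frac{\|\operatorname{Re}E\|^2}{1+\kappa}+\frac{\|\operatorname{Im}E\|^2}{1-\kappa}=\frac58\|\Delta\|^2 .
$$
Then $\|E\|_\kappa^2\ge\frac58\|E\|^2$. Expanding real and imaginary parts gives, for every $Z\in\mathbb C^{n\times n}$,
$$
\|E\|_\kappa^2=2\langle Z,E\rangle-\langle Z,Z+\kappa\bar Z\rangle+\|E-Z-\kappa\bar Z\|_\kappa^2. \tag{1}
$$

A real pencil has the same rank at $\omega$ and $\bar\omega$, so we may assume $\operatorname{Im}\omega\ge0$. With $A=\mathcal A(i/2)$, the matrix $\mathcal A(\omega)$ is then a non-zero multiple of $A+\zeta\bar A$, where $\zeta=(i/2-\omega)/(i/2+\omega)$. Hence every feasible $\Delta$ satisfies
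$$
\dim\ker\bigl(A-E+\zeta(\bar A-\bar E)\bigr)\ge r\quad\text{for some }|\zeta|\le1. \tag{2}
$$

### 2.3. Two Upper Bounds

Both statements below are applications of known algorithms, and both hold in every degree.

**Proposition 2.2.** *Problem 2.1 can be decided in $L^{O(r^2)}$ bit operations.*

*Proof.* Let $\mathbf A=[A_0\ \cdots\ A_d]$ collect the coefficients of $\mathcal A$, and define $\boldsymbol\Delta$ likewise. Given $\omega$ and an isometry $V_0\in\mathbb C^{n\times r}$, stack the matrices $V_j=\omega^jV_0$, $0\le j\le d$, into $\hat V$. Set $\Gamma=[\operatorname{Re}\hat V\ \ \operatorname{Im}\hat V]$.

The equation $(\mathcal A-\Delta)(\omega)V_0=0$ says that $\boldsymbol\Delta\Gamma=\mathbf A\Gamma$. Its least norm solution is $\mathbf A\Gamma C\Gamma^T$, for any generalized inverse $C$ of $\Gamma^T\Gamma$. So the answer is yes exactly when the following system has a solution with $C$ and $u$ real:
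$$
V_0^*V_0=I,\qquad \sum_{j<d}\|V_{j+1}-\omega V_j\|^2=0,
$$
$$
\Gamma^T\Gamma\, C\,\Gamma^T\Gamma=\Gamma^T\Gamma,\qquad \operatorname{tr}(C\,\Gamma^T\mathbf A^T\mathbf A\Gamma)+u^2=\theta .
$$
These equations have bounded degree in $O(r^2)$ real polynomials of degree at most two. Those polynomials are the real and imaginary parts of $\omega$, of $u$, of the entries of $C$, $V_0^*V_0$, $\Gamma^T\Gamma$ and $\Gamma^T\mathbf A^T\mathbf A\Gamma$, and of the three sums $\sum\|V_j\|^2$, $\sum\|V_{j+1}\|^2$ and $\sum\operatorname{tr}V_{j+1}^*V_j$.

Grigoriev and Pasechnik (2005, Theorem 1.2 and Corollary 1.6) decide whether an integer polynomial of degree $e$ in $k$ quadratic polynomials of $\ell$ variables has a real zero. They use $(e\ell)^{O(k)}$ operations on integers of $(e\ell)^{O(k)}$ times the input size. Apply this to the sum of the squares of our equations. ∎

**Proposition 2.3.** *Let $\delta$ be the distance defined like $\operatorname{dist}_r(\mathcal A)$ but with complex $\Delta$. For rational $\theta>0$ and $\varepsilon=1/k$, $k\in\mathbb N$, one can distinguish $\delta^2<\theta$ from $\delta^2\ge(1+\varepsilon)\theta$ in time polynomial in $L$ and $k$.*

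*Proof.* Let $c(\omega)=\sum_{j=0}^d|\omega|^{2j}$. As in Karmarkar and Lakshman (1996), the least value of $\|\Delta\|^2$ with $\Delta(\omega)$ prescribed is $\|\Delta(\omega)\|^2/c(\omega)$. By the Eckart–Young theorem, $\delta^2$ is the infimum over $\omega$ of the sum of the $r$ smallest eigenvalues of $\mathcal A(\omega)^*\mathcal A(\omega)/c(\omega)$.

Let $\tau$ range over the multiples of $\varepsilon\theta/r$ in $[0,\theta]$. By Descartes' rule, the number of eigenvalues above $\tau$ is determined by the signs of the coefficients of the characteristic polynomial of $\mathcal A(\omega)^*\mathcal A(\omega)-\tau c(\omega)I$. These coefficients are polynomials in two real variables, so their joint sign patterns can be listed in polynomial time (Basu et al., 2006).

Each pattern determines the eigenvalues rounded up to the grid, where those above $\theta$ are rounded to $\infty$. Answer that $\delta^2<\theta$ exactly when, for some pattern, the $r$ smallest rounded values sum to less than $(1+\varepsilon)\theta$. ∎

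## 3. Encoding Isotropic Subspaces in a Pencil

In this section we reduce the following problem about subspaces to Problem 2.1. The reduction preserves both the solution set and the gap.

**Definition 3.1 (Isotropy Instance).** An *isotropy instance* consists of an even integer $N$, a partition of $\{1,\dots,N\}$ into $p$ non-empty blocks, an integer $1\le q\le N$, and a symmetric $F\in\mathbb Q^{N\times N}$ with $\|F\|_2\le1/100$. Let $\mathcal P$ be the set of real block diagonal $N\times N$ projectors of rank $q$, and put
$$
\varphi=\min_{P\in\mathcal P}\|PFP\|,\qquad \mathcal S=\{P\in\mathcal P: PFP=0\}.
$$

**Theorem 3.2.** *Given an isotropy instance and an integer $r\ge2000q$, one can construct a regular pencil $\mathcal A\in\mathbb Q[t]^{n\times n}$, in time polynomial in $r$ and the size of the instance, such that:*

1. *every feasible $\Delta$ satisfies $\frac58\|\Delta\|^2\ge q+\varphi^2/(200p^2)$;*
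2. *the set of feasible $\Delta$ with $\frac58\|\Delta\|^2=q$ is the image of $\mathcal S$ under an injective linear map;*
3. *$\|\mathcal A\|\le 2^{O(N/q)}n^{O(1)}$.*

### 3.1. Construction of the Pencil

Let $D$ be the diagonal matrix equal to $a/(100p)$ on block $a$, for $1\le a\le p$. Put
$$
T=D+F,\qquad T'=D-F,\qquad G=I-\kappa D^2+\kappa(DF+FD).
$$
Then $\|T\|_2,\|T'\|_2\le0.02$ and $\|G-I\|_2\le0.0002$.

**Lemma 3.3.** *In polynomial time one can find $m$ and $U,\Omega\in\mathbb Q(i)^{m\times N}$ with*
$$
U^*U=I,\qquad U^TU=T,\qquad \Omega^*\Omega=G,\qquad \Omega^T\Omega=T'.
$$

*Proof.* A rational positive definite matrix can be written as $C^TC$, with $C$ rational and rectangular, in polynomial time. To do so, compute its $LDL^T$ factorization and write each pivot $u/v$ as $uv/v^2$. Then expand $uv$ in binary, noting that each power of two is a sum of at most two squares.

Factor $(I+T)/2=C_1^TC_1$ and $(I-T)/2=C_2^TC_2$ in this way, and stack $C_1$ above $iC_2$ to obtain $U$. Obtain $\Omega$ from $(G\pm T')/2$ in the same way, and pad with zero rows to a common height. ∎

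The matrices $R=[U\ \bar U]$ and $\Lambda=[\Omega\ \bar\Omega]$ have Gram matrices
$$
R^*R=\begin{pmatrix}I&T\\T&I\end{pmatrix},\qquad \Lambda^*\Lambda=\begin{pmatrix}G&T'\\T'&G\end{pmatrix},
$$
so their $2N$ singular values lie in $[0.98,1.02]$. Their ranges are closed under conjugation and have real rational bases. By Gram–Schmidt and scaling by powers of two, compute real rational matrices $R_c,\Lambda_c$ whose columns are orthogonal bases of the two orthogonal complements, with lengths in $[1,2]$.

Set $b=1000m$ and define
$$
J=\bigoplus_{j=0}^{N/2-1}b\,3^{\lfloor j/q\rfloor}\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad K=D^2+\kappa G+J,
$$
$$
B=\begin{pmatrix}I+\kappa DF&(I-\kappa D^2)T+\kappa D\\ T'+\kappa GD&K\end{pmatrix},
$$
$$
M=\Lambda(\Lambda^*\Lambda)^{-1}B(R^*R)^{-1}R^*+b\,\Lambda_c\operatorname{diag}(j+i)_{j=1}^{m-2N}R_c^T .
$$

**Lemma 3.4.** *The matrix $M\in\mathbb Q(i)^{m\times m}$ is invertible and has the following properties.*

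*(a) $MU=\Omega+\kappa\bar\Omega D$, $\ \Omega^*M=(I-\kappa D^2)U^*+\kappa DU^T$, and $\ \Omega^*\bar MU=K$.*

*(b) $\|Mv\|\ge500\|v\|$ whenever $U^*v=0$.*

*(c) For $|\zeta|\le1$, at most $q+1$ singular values of $M+\zeta\bar M$ are less than $1/10$.*

*Proof.* Both $M$ and $\bar M$ map the range of $R$ into the range of $\Lambda$, and map the complement of the first into the complement of the second. We have $\Lambda^*MR=B$. Since $B$ is real, $\Lambda^*\bar MR$ is $B$ with its block rows exchanged and its block columns exchanged.

(a) The third identity is now immediate. For the first, both sides have columns in the range of $\Lambda$. Multiplying by $\Lambda^*$ turns both into the first block column of $B$, because $G+\kappa T'D=I+\kappa DF$. For the second, both sides vanish on the complement of the range of $R$. Multiplying by $R$ turns both into the first block row of $B$.

(b) It suffices to treat the two orthogonal summands separately. On the complement of the range of $R$ we have $\|Mv\|\ge b\|v\|$. A vector in the range of $R$ with $U^*v=0$ has the form $v=\bar Uy-UTy=(I-UU^*)\bar Uy$, so $\|v\|\le\|y\|$. Moreover
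$$
\Omega^TMv=\bigl(K-(T'+\kappa GD)T\bigr)y .
$$
The matrix on the right is within spectral distance $1$ of $J$. Hence $1.02\|Mv\|\ge(b-1)\|v\|$.

(c) We have $\|B-\operatorname{diag}(I,\kappa I+J)\|_2\le0.03$. So $\Lambda^*(M+\zeta\bar M)R$ is within spectral distance $0.06$ of the normal matrix
$$
\operatorname{diag}\bigl((1+\kappa\zeta)I+\zeta J,\ (\kappa+\zeta)I+J\bigr).
$$
The singular values of the second block are at least $b-2$. The eigenvalues of $J$ are numbers $\beta=\pm ib3^l$, each of multiplicity at most $q$.

If $|1+\kappa\zeta+\zeta\beta|<1/5$, then $\zeta\beta$ lies in an open disc of radius $1/5$ whose centre has modulus at least $2/5$. Such a disc contains no pair of opposite points, and the moduli of any two of its points have ratio less than $3$. So at most one value of $\beta$ qualifies. On the range of $R$, all but $q$ singular values of $M+\zeta\bar M$ are therefore at least $0.14/1.02^2>1/10$.

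On the complement, the singular values are at least those of the diagonal matrix with entries $b\bigl((1+\zeta)j+(1-\zeta)i\bigr)$. Suppose two entries had modulus less than $1$. Their difference gives $|1+\zeta|<2/b$, so $|1-\zeta|>1$. Every entry would then have modulus at least $b-2m>1$, a contradiction.

At $\zeta=0$ neither summand has an exceptional singular value, so $M$ is invertible. ∎

Let $\sigma=\lceil\max(\|M\|,\|J\|,N)\rceil$, $\mu=10^5\sigma^2$, $s=r-q$ and $n=m+2s$. We define the real pencil $\mathcal A$ by
$$
A=\mathcal A(i/2)=\begin{pmatrix}M&\\&\mu\Pi\end{pmatrix},\qquad \Pi=\frac12\begin{pmatrix}I_s&-iI_s\\ iI_s&I_s\end{pmatrix}.
$$
Here $\Pi$ and $\bar\Pi=I-\Pi$ are projectors of rank $s$. The matrix $A+\zeta\bar A$ is invertible for small $\zeta\ne0$, so $\mathcal A$ is regular. The running time and part 3 of Theorem 3.2 follow directly from the construction.

Where dimensions require it, we pad $U$ and $\Omega$ with $2s$ zero rows. Lemma 3.4(a) then holds with $A$ in place of $M$.

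### 3.2. Bounds on the Distance

We first introduce the quantity that will measure the excess cost of a kernel.

**Lemma 3.5.** *Let $X\in\mathbb C^{N\times q}$ with $\|X\|_2\le1$, and let $Q=XX^*$. There are $\rho,w\ge0$ with*
$$
\rho^2=\|DX\|^2-\|X^TDX\|^2+\|X^TFX\|^2,\qquad w^2=q-\|X\|^2,
$$
*and the following hold.*

*(a) $\|X^TFX\|\le\rho$, and both $\bar QTX-DX$ and $\bar QT'X-DX$ have norm at most $2\rho$.*

*(b) $\|\operatorname{Im}Q\|\le200p\rho$.*

*(c) Some $P\in\mathcal P$ satisfies $\|P-Q\|\le w+400p\rho$ and $\|PFP\|\le 9p\rho+w$.*

*Proof.* Clearly $\|X\|^2\le q$. Since $0\preceq\bar Q\preceq I$,
$$
\|DX\|^2-\|X^TDX\|^2=\operatorname{tr}X^*D(I-\bar Q)DX\ge\|(I-\bar Q)DX\|^2 .
$$
Thus $\rho$ is well defined and bounds both $\|(I-\bar Q)DX\|$ and $\|X^TFX\|$. As $\bar QFX=\bar X\,X^TFX$, this gives (a).

Let $C=(I-\bar Q)DQ$, so that $\|C\|\le\rho$. Using $Q^T=\bar Q$ we get $C-C^T=DQ-\bar QD$. The $(j,k)$ entry of this matrix is
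$$
(D_{jj}-D_{kk})\operatorname{Re}Q_{jk}+i(D_{jj}+D_{kk})\operatorname{Im}Q_{jk}.
$$
So the block diagonal part $Q_0$ of $\operatorname{Re}Q$ satisfies $\|Q-Q_0\|\le200p\rho$. This gives (b).

The matrix $Q$ has rank at most $q$, eigenvalues in $[0,1]$ and trace $q-w^2$. It is therefore within $w$ of a projector of rank $q$. A rank $q$ projector $P$ nearest to $Q_0$ is spanned by $q$ leading eigenvectors of $Q_0$. These may be chosen real and each supported on one block, so that $P\in\mathcal P$. Then $\|P-Q_0\|\le w+200p\rho$, which gives the first bound in (c). The second follows from
$$
\|PFP\|\le\|\bar QFQ\|+2\|F\|_2\|P-Q\|\le\rho+(w+400p\rho)/50. \qquad ∎
$$

For the rest of this section, the subscripts $1$ and $2$ denote the first $m$ rows and the last $2s$ rows of a matrix. The next lemma shows that the block $\mu\Pi$ keeps the eigenvalue close to $i/2$.

**Lemma 3.6.** *Suppose that $\|E\|_\kappa^2\le2q$ and that $E,\zeta$ satisfy (2). Then $|\zeta|\le2\|E_2\|/\mu$. Moreover, the kernel in (2) contains the columns of an isometry $V\in\mathbb C^{n\times q}$ with $\|V_2\|\le2\|E_2\|/\mu$.*

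*Proof.* We have $\|E\|\le2\sqrt q$. Any isometry $V$ with columns in the kernel satisfies
$$
\|(M+\zeta\bar M)V_1\|\le4\sqrt q,\qquad \mu\|(\Pi+\zeta\bar\Pi)V_2\|\le2\|E_2\|. \tag{3}
$$
First take $V$ with $r$ columns. Since $\|V_1\|_2\le1$, Lemma 3.4(c) and (3) give $(\|V_1\|^2-q-1)/100\le16q$. Hence $\|V_1\|^2\le1602q\le r-1$, and so $\|V_2\|\ge1$. All singular values of $\Pi+\zeta\bar\Pi$ are at least $|\zeta|$, so (3) gives the bound on $|\zeta|$.

Since $\bar\Pi$ has rank $r-q$, we can also choose $V$ with $q$ columns and $\bar\Pi V_2=0$. For this choice, (3) gives the bound on $\|V_2\|$. ∎

*Proof of Theorem 3.2.* It remains to prove parts 1 and 2. Let $\Delta$ be feasible and let $E=\Delta(i/2)$. Since $\varphi^2\le q$, we may assume that $\|E\|_\kappa^2\le2q$. Take $\zeta$ and $V$ as in Lemma 3.6, and put
$$
X=U^*V,\quad W=V-UX,\quad Y=\Omega X,\quad Z=YV^*,\quad H=E-Z-\kappa\bar Z .
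$$
Let $Q,\rho,w$ be as in Lemma 3.5, and let $h=\|H\|$. Then $U^*W=0$, $\|W\|=w$ and $\|W\|_2\le1$. Since $H_2=E_2$ and $W_2=V_2$,
$$
|\zeta|\le2h/\mu,\qquad\|W_2\|\le2h/\mu. \tag{4}
$$
We will use the symmetric matrices
$$
S=V^TV=X^TTX+X^TU^TW+W^TUX+W^TW,\qquad S'=Y^TY=X^TT'X .
$$
Note that $\|S-X^TTX\|\le3w$. The kernel equation and the definition of $H$ give two expressions for $EV$:
$$
EV=AV+\zeta(\bar A-\bar E)V=HV+Y+\kappa\bar YS. \tag{5}
$$

*Step 1: $W$ is small.* Take the first $m$ rows of (5) and subtract $MUX=\Omega X+\kappa\bar\Omega DX$. This gives
$$
MW_1=H_1V+\kappa\bar\Omega(\bar XS-DX)-\zeta(\bar MV_1-\bar E_1V).
$$
By Lemma 3.5(a) and (4), the three terms have norms at most $h$, $2\rho+3w$ and $3\sigma|\zeta|\le h$. Lemma 3.4(b) and (4) now give $500w\le3h+2\rho+3w$. Hence
$$
w\le(\rho+h)/100. \tag{6}
$$

*Step 2: the main term.* Substituting the first expression in (5) into (1) gives
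$$
\|E\|_\kappa^2=\Phi+\|H\|_\kappa^2+2\operatorname{Re}(\zeta\xi), \tag{7}
$$
where
$$
\Phi=2\langle Y,AV\rangle-\|Y\|^2-\kappa\langle S',S\rangle,\qquad \xi=\operatorname{tr}Y^*(\bar A-\bar E)V .
$$
By Lemma 3.4(a), $Y^*AV=X^*(I+\kappa DF)X+\kappa X^*DU^TW$. Also $\|Y\|^2=\operatorname{tr}X^*GX$. Therefore
$$
2\langle Y,AV\rangle-\|Y\|^2=\|X\|^2+\kappa\|DX\|^2+2\kappa\langle DX,U^TW\rangle .
$$
Expanding $S$ and using the symmetry of $S'$ gives
$$
\langle S',S\rangle=\|X^TDX\|^2-\|X^TFX\|^2+2\langle\bar QT'X,U^TW\rangle+\langle S',W^TW\rangle .
$$
Together these yield
$$
\Phi=q-w^2+\kappa\rho^2+2\kappa\langle DX-\bar QT'X,U^TW\rangle-\kappa\langle S',W^TW\rangle .
$$
We have $|\langle S',W^TW\rangle|\le\|S'\|_2w^2\le w^2$. By Lemma 3.5(a) and (6),
$$
\Phi\ge q+0.6\rho^2-2.4\rho w-2w^2\ge q+0.6\rho^2-0.05(\rho^2+h^2). \tag{8}
$$

*Step 3: the effect of moving the eigenvalue.* We have $\bar EV=\bar HV+\bar YS+\kappa Y$ and $\Omega^*\bar AU=D^2+\kappa G+J$. The two terms $\kappa\|Y\|^2$ in $\xi$ cancel, leaving
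$$
\xi=\operatorname{tr}(JQ)+\bigl(\|DX\|^2-\operatorname{tr}S'^*S\bigr)+\operatorname{tr}Y^*\bar AW-\operatorname{tr}Y^*\bar HV .
$$
Since $J$ is antisymmetric and $\operatorname{Re}Q$ is symmetric, Lemma 3.5(b) bounds the modulus of the first term by $200p\|J\|\rho\le200\sigma^2\rho$. The second term equals
$$
\rho^2-2i\operatorname{Im}\operatorname{tr}\bigl((X^TDX)^*X^TFX\bigr)-\operatorname{tr}S'^*(S-X^TTX).
$$
Its modulus is at most $3\sigma(\rho+w)$, because $\rho$, $\|X^TDX\|$ and $\|S'\|$ are at most $\sigma$. Since $Y_2=0$ and $\|Y\|\le2\sigma$, the last two terms have moduli at most $2\sigma^2w$ and $2\sigma h$. Thus $|\xi|\le250\sigma^2(\rho+h)$, and (4) gives
$$
2|\zeta\xi|\le0.01\,h(\rho+h)\le0.02(\rho^2+h^2). \tag{9}
$$

*Step 4: the lower bound.* Combining (7), (8) and (9) with $\|H\|_\kappa^2\ge0.6h^2$, we obtain
$$
\|E\|_\kappa^2\ge q+\tfrac12(\rho^2+h^2). \tag{10}
$$
By Lemma 3.5(c) and (6), $\varphi\le10p\sqrt{\rho^2+h^2}$. This proves part 1.

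*Step 5: the case of equality.* If $\|E\|_\kappa^2=q$, then $\rho=h=w=0$ by (10) and (6). Lemma 3.5(c) shows that $Q=P$ for some $P\in\mathcal S$. Also $V=UX$, so
$$
E=Z+\kappa\bar Z,\qquad Z=\Omega PU^*. \tag{11}
$$
Conversely, let $P\in\mathcal S$ and define $E$ by (11). Since $P$ commutes with $D$, we have $PTP=PT'P=DP$. Hence $EUP=\Omega P+\kappa\bar\Omega DP=AUP$. The kernel of $A-E$ thus contains the range of $UP$. It also contains the kernel of $\Pi$ in the last $2s$ coordinates. Its dimension is at least $q+s=r$, so the corresponding $\Delta$ is feasible.

Since $\operatorname{tr}(PDF)=\operatorname{tr}(DPFP)=0$, identity (1) gives
$$
\|E\|_\kappa^2=\operatorname{tr}(PG)+\kappa\operatorname{tr}(PT'PT)=q-\kappa\operatorname{tr}(PD^2)+\kappa\operatorname{tr}(PD^2)=q .
$$
Finally, the linear map $P\mapsto E$ is injective, because $U$ and $\Omega$ have full column rank and $0<\kappa<1$. ∎

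## 4. How Hard Is the Exact Problem?

We now express quadratic equations as isotropy instances. Almost every *pair* of blocks carries one equation, which is the origin of the exponent $r^2$.

### 4.1. Completeness and the Set of Minimizers

**Lemma 4.1.** *Let $f_1,\dots,f_k\in\mathbb Q[x_1,\dots,x_\ell]$ have degree at most two, and let $\mathcal Z$ be their set of common zeros on the real unit sphere. Let $q\ge2$ be even with $\binom{q-1}2\ge k$. In time polynomial in $q$ and the size of the system, one can construct an isotropy instance with this $q$ for which $\mathcal S$ is homeomorphic to $\mathcal Z$.*

*Proof.* Write $f_j(x)=z^TC_jz$ with $z=(1,x)$ and $C_j$ symmetric, and let $C_0=\operatorname{diag}(-1,I_\ell)$. Use $p=q$ blocks of size $\ell+1$. Set $F_{aa}=F_{1a}=F_{a1}=C_0$ for all $a$. Give each $j$ its own pair $2\le a<a'\le q$, and set $F_{aa'}=F_{a'a}=C_j$. Let the other blocks be zero, and scale $F$ so that $\|F\|_2\le1/100$.

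Let $P=\operatorname{diag}(P_1,\dots,P_q)\in\mathcal S$. The form $C_0$ vanishes on the range of $P_a$, so this range contains no non-zero vector with first coordinate zero. Hence $\operatorname{rank}P_a\le1$. The ranks sum to $q$, so each range is spanned by a vector $(1,x^{(a)})$ with $\|x^{(a)}\|=1$.

The blocks $F_{1a}$ give $\langle x^{(1)},x^{(a)}\rangle=1$, so all the $x^{(a)}$ equal one point $x$. The remaining blocks say that $x\in\mathcal Z$. Conversely, each $x\in\mathcal Z$ gives the element of $\mathcal S$ with all $P_a=zz^T/2$. This correspondence is continuous in both directions. ∎

**Theorem 4.2.** *Problem 2.1 is $\exists\mathbb R$-complete, even for regular pencils.*

*Proof.* For membership, quantify over $\Delta$, $\omega$ and an $n\times r$ isometry $V$ with $(\mathcal A-\Delta)(\omega)V=0$.

It is $\exists\mathbb R$-hard to decide whether integer polynomials of degree at most two have a common zero in the unit ball (Schaefer, 2013). Adding one unused variable replaces the ball by the unit sphere. Apply Lemma 4.1, and then Theorem 3.2 with $r=2000q$. For $\theta=8q/5$, the answer to Problem 2.1 is yes exactly when $\mathcal Z\neq\emptyset$. ∎

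**Corollary 4.3.** *Let $\mathcal V$ be a non-empty real projective algebraic set defined over $\mathbb Q$. There are a regular rational pencil $\mathcal A$ and an integer $r$ such that the real pencils of McCoy rank at most $n-r$ nearest to $\mathcal A$ form a set homeomorphic to $\mathcal V$.*

*Proof.* Square the defining forms and multiply them by powers of $\|x\|^2$, so that all have the same degree $2e$. The map $x\mapsto x^{\otimes2e}/\|x\|^{2e}$ embeds real projective space in a unit sphere and makes these forms linear. Its image is defined by equations of degree at most two: the tensor is symmetric, the $2\times2$ minors of its first flattening vanish, and contracting its indices in pairs gives $1$. Now apply Lemma 4.1 and Theorem 3.2. ∎

### 4.2. The Exponent for a Fixed Rank Drop

**Theorem 4.4.** *Assume ETH. There are constants $\beta>0$ and $r_0$ such that, for each fixed $r\ge r_0$, Problem 2.1 for regular pencils cannot be decided in time $O(L^{\beta r^2})$.*

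*Proof.* We use the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction from 3-SAT to Subset Sum. Under ETH they give $\varepsilon>0$ such that Subset Sum with $\nu$ integers of $O(\nu)$ bits cannot be decided in time $O(2^{\varepsilon\nu})$. We split such an instance into groups, as is done in lower bounds for $k$-SUM (Pătraşcu and Williams, 2010).

Let $q$ be the largest even integer with $2000q\le r$. Let $g$ be the largest integer with $3g+1\le\binom{q-1}2$. For large $r$ we have $g\ge cr^2$, with $c>0$ absolute.

After padding with zeros, split the integers into $g$ groups of size $\lceil\nu/g\rceil$. Let $u_{a1},\dots,u_{a\lambda}$ be the subset sums of group $a$, where $\lambda=2^{\lceil\nu/g\rceil}$. With $u$ the target, consider the $3g+1$ equations
$$
\sum_jy_{aj}^2=1,\qquad\sum_jj\,y_{aj}^2=z_a,\qquad\sum_jj^2y_{aj}^2=z_a^2\qquad(1\le a\le g),
$$
$$
\sum_{a,j}u_{aj}\,y_{aj}^2=u .
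$$
For each $a$, the first three equations say that $(y_{aj}^2)_j$ is a probability distribution with mean $z_a$ and variance zero. They therefore select one index $j$. So the system has a real solution exactly when the Subset Sum instance is solvable.

Every solution has norm at most $2g\lambda$. Rescale the variables by this factor and add an unused variable, so that we ask for a zero on the unit sphere. Lemma 4.1 and Theorem 3.2 then give an equivalent instance of Problem 2.1 with the given $r$. Its length and its construction time are at most $(r\nu\lambda)^{c'}$, with $c'$ absolute.

Since $r$ is fixed, an algorithm running in time $O(L^{\beta r^2})$ would decide Subset Sum in time
$$
\operatorname{poly}(\nu)\cdot2^{(c'/c)(\beta+r^{-2})\nu}.
$$
This is a contradiction when $\beta$ is small and $r$ is large. ∎

## 5. Hardness of Approximation

The results of Section 4 concern exact answers. In this section we show that a fixed relative accuracy is already hard to achieve.

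**Theorem 5.1.** *There is a constant $\gamma>0$ such that, given a pencil $\mathcal A$, an integer $r$ and a rational $\theta>0$, it is NP-hard to distinguish $\operatorname{dist}_r(\mathcal A)^2<\theta$ from $\operatorname{dist}_r(\mathcal A)^2\ge(1+\gamma)\theta$. This holds even if $\mathcal A$ has integer entries of magnitude $n^{O(1)}$ and $n$ simple eigenvalues, and hence a trivial Smith form.*

By Theorem 3.2, we need isotropy instances with a bounded number of blocks in which $\varphi^2$ is either zero or $\Omega(q)$. We rely on two published results.

* **Colouring.** For some $\delta>0$, it is NP-hard to distinguish 3-colourable 5-regular graphs on $\nu$ vertices from those in which every 3-colouring has at least $\delta\nu$ monochromatic edges (Feige et al., 2002, building on Petrank, 1994).
* **Expansion.** For primes $\ell$, the Cayley graphs of $\mathrm{SL}_2(\mathbb F_\ell)$ with generators $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ have a uniform spectral gap. This follows from Selberg's theorem (Lubotzky, 1994, Section 4.4). Consequently, in any orthogonal representation, every vector $v$ is within $O(\|g_1v-v\|+\|g_2v-v\|)$ of its group average, with an absolute constant.

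We apply the second result to a conjugation action on matrices. This idea comes from constructions of quantum expanders (Harrow, 2008; Ben-Aroya et al., 2010).

### 5.1. An Instance with Twelve Blocks

Let $\Gamma$ be the adjacency matrix of a 5-regular graph on $\nu$ vertices. Choose a prime $\ell$ with $2\nu\le\ell\le4\nu$, and put $k=\ell+1$ and $N_0=\nu k$. Let $\pi_1,\pi_2$ be the $k\times k$ permutation matrices of $g_1,g_2$ acting on the projective line over $\mathbb F_\ell$.

Take $\nu$ distinct rows of a Hadamard matrix whose order is a power of two in $(k/2,k]$, and pad them with ones to length $k$. They form the diagonals of sign matrices $\Xi_1,\dots,\Xi_\nu$ with $\|\Xi_u-\Xi_v\|^2\ge k$ for $u\ne v$.

For $0\le a,a'\le3$ define orthogonal $N_0\times N_0$ matrices by $C_{a'a}=C_{aa'}^T$ and
$$
C_{aa}=C_{0a}=I,\qquad C_{12}=I_\nu\otimes\pi_1,\qquad C_{13}=I_\nu\otimes\pi_2,\qquad C_{23}=\operatorname{diag}(\Xi_1,\dots,\Xi_\nu).
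$$
We use $p=12$ blocks of size $N_0$, indexed by pairs $(a,c)$ with $0\le a\le3$ and a colour $c\in\{1,2,3\}$. Define a symmetric matrix $F_0$ as follows:

* in position $((a,c),(a',c'))$ with $c\ne c'$, place $C_{aa'}$;
* in position $((0,c),(0,c))$, place $\Gamma\otimes I_k$;
* in all other positions, place zero.

Then $\|F_0\|_2\le13$. Set $F=F_0/1300$ and $q=4N_0$.

**Lemma 5.2.** *If the graph is 3-colourable, then $\mathcal S\ne\emptyset$. If every 3-colouring has at least $\delta\nu$ monochromatic edges and $\nu$ is large enough, then $\varphi^2\ge c_0q$, where $c_0>0$ depends only on $\delta$.*

*Proof.* Given a proper colouring, let $\chi_c$ be the indicator vector of colour $c$ and put $P_{ac}=\operatorname{diag}(\chi_c)\otimes I_k$. These projectors commute with every $C_{aa'}$, and they are the blocks of an element of $\mathcal S$.

For the second claim, let $P=\operatorname{diag}(P_{ac})\in\mathcal P$ and put $\eta=\max(k^{-1/2},\|PF_0P\|/\sqrt{N_0})$. Write $X\approx Y$ if $\|X-Y\|=O(\eta\sqrt{N_0})$ with an absolute constant. We will extract a colouring with $O(\eta^2\nu)$ monochromatic edges.

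Let $\Sigma_a=\sum_cP_{ac}$. The ranks of the $P_{ac}$ sum to $4N_0$, so
$$
\sum_a\|\Sigma_a-I\|^2=\sum_a\sum_{c\ne c'}\|P_{ac}P_{ac'}\|^2\le\eta^2N_0 .
$$
Thus $\Sigma_a\approx I$, and
$$
P_{ac}C_{aa'}\approx P_{ac}C_{aa'}\Sigma_{a'}\approx P_{ac}C_{aa'}P_{a'c}\approx\Sigma_aC_{aa'}P_{a'c}\approx C_{aa'}P_{a'c}.
$$
Taking $a=0$ shows that $P_{a'c}\approx P_{0c}$. Hence $P_{0c}C\approx CP_{0c}$ for $C=C_{12},C_{13},C_{23}$.

Let $\mathrm{SL}_2(\mathbb F_\ell)$ act on $N_0\times N_0$ matrices by conjugation in the second tensor factor. By expansion, $P_{0c}\approx\tilde P_c$, where $\tilde P_c$ is its group average. The action on the projective line is doubly transitive, so
$$
\tilde P_c=B_c\otimes(I-\Theta)+B_c'\otimes\Theta .
$$
Here $\Theta$ is the rank one projector onto the constant vectors, and $0\preceq B_c,B_c'\preceq I$. It follows that $\|\tilde P_c-B_c\otimes I\|\le\sqrt\nu\le\eta\sqrt{N_0}$, so $P_{0c}\approx B_c\otimes I$.

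The commutator of $B_c\otimes I$ with $C_{23}$ has squared norm
$$
\sum_{u\neq v}(B_c)_{uv}^2\|\Xi_u-\Xi_v\|^2\ge k\sum_{u\ne v}(B_c)_{uv}^2 .
$$
Hence $P_{0c}\approx\operatorname{diag}(x_c)\otimes I$, where $x_c\in[0,1]^\nu$ is the diagonal of $B_c$. The relations $\Sigma_0\approx I$ and $P_{0c}(\Gamma\otimes I)P_{0c}\approx0$ now give
$$
\sum_v\Bigl(1-\sum_cx_c(v)\Bigr)^2=O(\eta^2\nu),\qquad\sum_c\ \sum_{\text{edges }uv}x_c(u)^2x_c(v)^2=O(\eta^2\nu).
$$

Give each vertex $v$ a colour that maximizes $x_c(v)$. By the first estimate, this maximum is at least $1/6$ except at $O(\eta^2\nu)$ vertices, which meet $O(\eta^2\nu)$ edges. Every other monochromatic edge contributes at least $6^{-4}$ to the second sum. So there are $O(\eta^2\nu)$ monochromatic edges in total.

It follows that $\eta\ge\eta_0$ for some $\eta_0>0$ depending only on $\delta$. For large $\nu$ we have $k^{-1/2}<\eta_0$, and therefore $\|PF_0P\|^2\ge\eta_0^2N_0$. ∎

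### 5.2. Passing to Small Integer Entries

*Proof of Theorem 5.1.* We may assume that $\nu$ is large. Apply Theorem 3.2 to the instance above with $r=2000q$, and put $\theta_0=8q/5$. By Lemma 5.2, the squared distance equals $\theta_0$ for colourable graphs and is at least $(1+\gamma_0)\theta_0$ for the others. Here $\gamma_0\in(0,1]$ is a rational constant. Since $N=3q$, we have $\|\mathcal A\|\le n^{O(1)}$.

Round the coefficients of $n^5\mathcal A$ to integers, and add $e\operatorname{diag}(t-1,\dots,t-n)$ with $e$ a parameter. Regard the determinant as a polynomial of degree $n$ in $t$. The product of its leading coefficient and its discriminant is a non-zero polynomial in $e$ of degree $2n^2-n$. So some $e\in\{1,\dots,2n^2\}$ gives $n$ simple eigenvalues, and we can find it by trial.

The resulting integer pencil is within $O(n^{7/2})$ of $n^5\mathcal A$. The function $\operatorname{dist}_r$ is homogeneous and 1-Lipschitz on pencils, and $\operatorname{dist}_r(n^5\mathcal A)\ge n^5$. The distance therefore changes by a factor $1+o(1)$. The theorem follows with $\gamma=\gamma_0/3$ and $\theta=(1+\gamma)n^{10}\theta_0$. ∎

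## 6. Conclusion and Open Questions

Lower McCoy rank approximation over the reals is hard without any coefficient structure. Unless P = NP, no choice of initial guess, globalization strategy or relaxation turns the local method of Giesbrecht, Haraldson and Labahn into a polynomial time approximation scheme for general $r$. For fixed $r$, exact decision takes polynomial time, and under ETH its exponent must grow quadratically with $r$.

Our constants are poor: $\gamma$ is very small and $r_0$ is large. In particular, we prove no lower bound for $r=2$. We have not determined the best approximation factor achievable in polynomial time. Theorem 4.4 also leaves open whether every fixed relative accuracy can be reached in time $f(r)L^{O(1)}$.
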